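\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\eps{\varepsilon}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\PP{\mathbb P}
\def\cZ{\mathcal Z}
\def\cW{\mathcal W}
\def\cF{\mathcal F}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\title[Tuning ordered smoothers against random oracles]{Tuning Tikhonov regularizers and other ordered smoothers: random oracles and a nearly optimal constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the aggregation of ordered linear smoothers, such as Tikhonov regularizers with a common penalty matrix, in Gaussian noise of variance $\sigma^2$. Bellec and Yang showed that the smallest risk in the family can be matched up to $C\sigma^2$, for an unspecified absolute constant $C$. We replace the smallest risk by two more demanding benchmarks, and we nearly determine the best constant for the first. A new aggregate, computed in linear time from the values of Mallows' $C_p$, has an unbiased risk estimate that almost surely exceeds the smallest one in the family by at most $(16\log 2)\sigma^2<11.1\sigma^2$. Its risk is therefore within $11.1\sigma^2$ of the expected minimum of the risk estimates, and no estimator can lower this constant below $94/9>10.4$ for all ordered families. The second benchmark is the smallest realized loss, which we show that $Q$-aggregation matches up to $O(\sigma^2)$ with exponential deviations. Both benchmarks can lie below the smallest risk $R^*$ by an amount of order $\sigma\sqrt{R^*}$, and one estimator attains both guarantees. The bound on the realized loss extends to several penalty matrices.
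\end{abstract}

\maketitle

\section{Introduction}

Let $y\in\R^n$ be a response vector and $X\in\R^{n\times p}$ a nonzero deterministic design. For a positive definite penalty matrix $K$ and $\lambda>0$, Tikhonov regularization returns
\[
\hat w(K,\lambda)=\argmin_{w\in\R^p}\big(\|Xw-y\|^2+\lambda w^TKw\big)=(X^TX+\lambda K)^{-1}X^Ty .
\]
A grid $\lambda_1>\dots>\lambda_M>0$ thus produces $M$ linear fits $A_jy$, where
\begin{equation}\label{eq:tikhonov}
A_j=X(X^TX+\lambda_jK)^{-1}X^T .
\end{equation}

\subsection*{Problem statement.}
We work in the model
\begin{equation}\label{eq:model}
y=\mu+\eps,\qquad \eps\sim N(0,\sigma^2I_n),
\end{equation}
with $\mu\in\R^n$ unknown and $\sigma>0$ known. The loss of $A_jy$ and its unbiased risk estimate are
\[
L_j=\|A_jy-\mu\|^2,\qquad U_j=\|A_jy-y\|^2+2\sigma^2\trace A_j-n\sigma^2 .
\]
Up to the term $n\sigma^2$, $U_j$ is Mallows' $C_p$ \cite{Mallows}. Both quantities have the risk $R_j$ as their mean. This gives three ways to measure the performance of the best member of the family:
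\[
R^*=\min_jR_j,\qquad U^*=\E\min_jU_j,\qquad L^*=\E\min_jL_j .
\]
The usual benchmark is $R^*$. The benchmark $U^*$ is the mean of the optimistic figure reported after minimizing $C_p$. The benchmark $L^*$ is the risk of an oracle that sees both $\mu$ and $y$ before choosing, so no selection rule has risk below $L^*$.

Clearly $U^*\le R^*$ and $L^*\le R^*$, and the gaps can be large. Let $A_j$ project onto the first $j$ coordinates, $0\le j\le n$, and let $\mu=(\sigma,\dots,\sigma)$. All risks equal $n\sigma^2$, while $L_j-L_0$ and $U_j-U_0$ are centered random walks with step variances $2\sigma^4$ and $6\sigma^4$. Hence $R^*-U^*$ and $R^*-L^*$ are both of order $\sigma^2\sqrt n=\sigma\sqrt{R^*}$. We address two questions.
\begin{itemize}
\item Can $U^*$ and $L^*$ be matched up to a constant multiple of $\sigma^2$, for every grid?
\item How small can the constant be?
\end{itemize}

\subsection*{Ordered linear smoothers.}
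Our results use only the following structure, due to Kneip \cite{Kneip}.

\begin{definition}\label{def:ordered}
Distinct $n\times n$ matrices $A_1,\dots,A_M$ are \emph{ordered linear smoothers} if they are symmetric, commute, and can be numbered so that
$0\preceq A_1\preceq\dots\preceq A_M\preceq I_n$. We always use this numbering.
\end{definition}

Equivalently, in some orthonormal basis,
\begin{equation}\label{eq:diagonal}
A_j=\diag(a_{j1},\dots,a_{jn}),\qquad 0\le a_{1i}\le\dots\le a_{Mi}\le1\quad\text{for all }i .
\end{equation}
The matrices \eqref{eq:tikhonov} have this form with $a_{ji}=s_i/(s_i+\lambda_j)$, where the $s_i$ are the eigenvalues of $XK^{-1}X^T$. Smoothing splines and projections onto nested subspaces are further examples.

\subsection*{Overview of the literature.}
For ordered smoothers, minimizing $C_p$ gives risk at most $R^*+C\sigma\sqrt{R^*}+C\sigma^2$ \cite{Kneip}. Under conditions on the family, exponential weighting reduces the remainder to order $\sigma^2\log(2+R^*/\sigma^2)$ \cite{CGK}. The closest result to ours is Theorem~3.1 of Bellec and Yang \cite{BY}. It states that the $Q$-aggregate $\hat y$ satisfies
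\begin{equation}\label{eq:BY}
\E\|\hat y-\mu\|^2\le R^*+C\sigma^2,\qquad
\PP\big(\|\hat y-\mu\|^2-L_{j_*}>C\sigma^2x\big)\le Ce^{-x}
\end{equation}
for $x\ge1$, where $j_*$ is a deterministic index minimizing $R_j$. The constant comes from generic chaining and is not evaluated.

The stronger benchmarks have been reached at a price that grows with $M$. Leung and Barron \cite{LB} showed for projections that the unbiased risk estimate of the exponentially weighted aggregate is at most $\min_jU_j+4\sigma^2\log M$. Their method extends to commuting smoothers with $8$ in place of $4$ \cite{DS,CGK}. Bellec \cite{Bellec} proved that the loss of the $Q$-aggregate is at most $\min_jL_j+C\sigma^2(x+\log M)$ with probability $1-Ce^{-x}$, for arbitrary matrices of operator norm at most one. Peng \cite{Peng} competes with the realized loss of the best convex combination, again with remainders that grow with $M$.

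The optimism of $\min_jU_j$ for the \emph{selected} estimator is the subject of \cite{TR}. For nested projections with dimension gaps of at least three, \cite{CKT} gives a stacked estimator with smaller risk than the selected one. We know of no earlier bound for general ordered smoothers with a constant remainder relative to $U^*$ or $L^*$, and of no numerical value for $C$ in \eqref{eq:BY}.

\subsection*{Random oracles can be matched at a small constant cost.}
We construct a convex combination $\hat y$ of the fits such that
\[
\E\|\hat y-\mu\|^2\le U^*+11.1\,\sigma^2,\qquad
\PP\big(\|\hat y-\mu\|^2-\min_jL_j>C\sigma^2x\big)\le 8e^{-x}.
\]
This strengthens both parts of \eqref{eq:BY}. The constant $11.1$ is within $7\%$ of the best possible one over all ordered families. It comes from a new weighting rule, whose analysis consists of Stein's formula and a pointwise inequality.

\subsection*{Notation.}
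We write $\|\cdot\|$ for the Euclidean norm, $A\preceq B$ when $B-A$ is positive semi-definite, and $u_+=\max(u,0)$. The symbols $C,C_1,C_2,\dots$ stand for positive absolute constants.

\section{Construction of the estimator}

Set $\beta=8\sigma^2$. For each cut $s=1,\dots,M-1$, compare the best criterion values on its two sides:
\begin{equation}\label{eq:F}
\Delta_s=\min_{j\le s}U_j-\min_{j>s}U_j,\qquad F_s=\frac1{1+\exp(-\Delta_s/\beta)} .
\end{equation}
Put $F_0=1$ and $F_M=0$. Since $\Delta_s$ is nonincreasing in $s$, the numbers $p_j=F_{j-1}-F_j$ are nonnegative and sum to one. Our first estimator is
\begin{equation}\label{eq:y0}
\hat y_0=\sum_{j=1}^Mp_jA_jy=A_1y+\sum_{s=1}^{M-1}F_s\,(A_{s+1}-A_s)y .
\end{equation}
The weights are obtained from $U_1,\dots,U_M$ by two passes of running minima, in $O(M)$ operations.

For $M=2$ this is exponential weighting at the temperature of \cite{DS}. For larger $M$, exponential weighting would sum $e^{-U_j/\beta}$ over each side of the cut, whereas \eqref{eq:F} keeps only the largest term. A side therefore gains nothing from containing many candidates. Lemma~\ref{lem:tolerance} gives another description: draw a random tolerance, take the first or last index whose criterion is within that tolerance of the minimum, and average over the draw. In this form the rule resembles a two-sided, averaged version of the one-standard-error rule of \cite{CART}.

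Our second estimator is the $Q$-aggregate of \cite{DRZ,DRXZ,Bellec}, exactly as used in \cite{BY}. With $\Lambda_M$ the probability simplex and $A_\theta=\sum_j\theta_jA_j$, it is $\hat y_1=A_{\hat\theta}y$, where
\begin{equation}\label{eq:Q}
\hat\theta\in\argmin_{\theta\in\Lambda_M}\Big(\frac12\|A_\theta y-y\|^2+2\sigma^2\trace A_\theta+\frac12\sum_{j=1}^M\theta_j\|A_jy-y\|^2\Big).
\end{equation}
The first estimator provides the small constant in expectation and the second controls deviations. To obtain both properties we set
\[
\hat y_\eta=(1-\eta)\hat y_0+\eta\hat y_1,\qquad \eta\in[0,1].
\]

\section{Constant regret against random oracles}

\begin{theorem}\label{thm:main}
There are absolute constants $C_1,C_2$ with the following property. In the model \eqref{eq:model}, for all ordered linear smoothers $A_1,\dots,A_M$, all $\mu\in\R^n$ and all $\eta\in(0,1]$,
\begin{equation}\label{eq:main-mean}
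\E\|\hat y_\eta-\mu\|^2\le\E\min_jU_j+(16\log2+C_1\eta)\,\sigma^2 ,
\end{equation}
and for all $x\ge1$,
\begin{equation}\label{eq:main-tail}
\PP\Big(\|\hat y_\eta-\mu\|^2\le\min_j\|A_jy-\mu\|^2+\frac{C_2\sigma^2x}{\eta}\Big)\ge1-8e^{-x}.
\end{equation}
\end{theorem}

Since $16\log2=11.09\ldots$, a small absolute value of $\eta$ gives the bounds announced in the introduction. Integrating \eqref{eq:main-tail} shows that the risk is also at most $L^*+C\sigma^2/\eta$. On the event in \eqref{eq:main-tail}, the aggregate competes simultaneously with every rule for choosing $j$, including cross-validation, marginal likelihood, and rules that use $\mu$.

A small $\eta$ makes the deviation constant large. Each endpoint has one of the two properties in a more precise form.

\begin{theorem}\label{thm:endpoints}
Consider ordered linear smoothers in the model \eqref{eq:model}.
\begin{enumerate}
\item[(i)] For Lebesgue-almost every $y\in\R^n$,
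\begin{equation}\label{eq:pointwise}
\|\hat y_0-y\|^2+2\sigma^2\dv\hat y_0-n\sigma^2\le\min_jU_j+(16\log2)\sigma^2 .
\end{equation}
Consequently $\E\|\hat y_0-\mu\|^2\le U^*+(16\log2)\sigma^2$ for every $\mu$. If the $A_j$ are orthogonal projections and $\beta=4\sigma^2$ is used in \eqref{eq:F}, both statements hold with $8\log2<5.55$ in place of $16\log2$.
\item[(ii)] For every $\mu$ and $x>0$,
\[
\PP\Big(\|\hat y_1-\mu\|^2\le\min_j\|A_jy-\mu\|^2+161\,\sigma^2x\Big)\ge1-8e^{-x}.
\]
\end{enumerate}
\end{theorem}

By (i), the observable quantity $\min_jU_j+11.1\sigma^2$ is on average an upper bound for the loss of $\hat y_0$. Part (ii) shows that the estimator of \cite{BY} needs no modification to match the smallest realized loss. For the matrices \eqref{eq:tikhonov}, part (i) gives the following.

\begin{corollary}[Tikhonov regularizers]
For any positive definite $K$ and any grid $\lambda_1>\dots>\lambda_M>0$, the vector $\tilde w=\sum_jp_j\hat w(K,\lambda_j)$ satisfies
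\[
\E\|X\tilde w-\mu\|^2\le U^*+11.1\,\sigma^2\le\min_j\E\|X\hat w(K,\lambda_j)-\mu\|^2+11.1\,\sigma^2 .
\]
\end{corollary}

The next result limits any further improvement of the constant. It applies to all estimators, whether or not they are combinations of the $A_jy$.

\begin{theorem}\label{thm:lower}
For every $\nu>0$ there are a dimension $n$ and a family of ordered linear smoothers such that every estimator $\hat\mu$ satisfies
\begin{align}
\sup_{\mu\in\R^n}\big(\E\|\hat\mu-\mu\|^2-U^*\big)&\ge(94/9-\nu)\,\sigma^2,\label{eq:lowerU}\\
\sup_{\mu\in\R^n}\big(\E\|\hat\mu-\mu\|^2-R^*\big)&\ge(4-\nu)\,\sigma^2 .\label{eq:lowerR}
\end{align}
\end{theorem}

Thus the best universal constant lies between $10.44$ and $11.1$ for the benchmark $U^*$, and between $4$ and $11.1$ for the benchmark $R^*$ of \eqref{eq:BY}. We do not determine either constant exactly. The lower bounds concern the class of all ordered smoothers, and smaller constants may be possible for Tikhonov families. As in \cite{BY}, all the procedures require $\sigma^2$.

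\section{Several families of ordered smoothers or penalty matrices}

The program \eqref{eq:Q} does not use the ordering, so it can be applied to a union of families.

\begin{theorem}\label{thm:multi}
In the model \eqref{eq:model}, let $\{A_1,\dots,A_M\}=\cF_1\cup\dots\cup\cF_q$, where each $\cF_m$ is a nonempty family of ordered linear smoothers. Then for all $\mu$ and $x\ge1$,
\[
\PP\Big(\|\hat y_1-\mu\|^2\le\min_j\|A_jy-\mu\|^2+C_3\sigma^2(x+\log q)\Big)\ge1-C_4e^{-x}.
\]
Moreover, $\E\|\hat y_1-\mu\|^2\le L^*+C_5\sigma^2(1+\log q)$.
\end{theorem}

Matrices from different families need not commute. With $q$ penalty matrices and a grid for each, the aggregate therefore competes with the pair $(K,\lambda)$ that is best for the observed sample. Theorem~4.1 of \cite{BY} has the same remainder with $L_{j_*}$ in place of $\min_jL_j$, and \cite{Bellec} has the same benchmark with $\log M$ in place of $\log q$. The order $\log q$ is unavoidable already when each family is a single matrix \cite[Proposition~2.1]{Bellec}.

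\section{Proofs}

By rescaling we take $\sigma=1$. When a single ordered family is involved, we work in the basis \eqref{eq:diagonal}, which leaves the law of $\eps$ unchanged. We write $\hat L_\eta=\|\hat y_\eta-\mu\|^2$. The first two lemmas concern $\hat y_0$ and are deterministic.

\begin{lemma}[Random tolerance]\label{lem:tolerance}
For every $y$ and $\beta>0$, we have $\sum_jp_jU_j\le\min_jU_j+2\beta\log2$.
\end{lemma}

\begin{proof}
Let $u=\min_jU_j$. For $z>0$, let $J(z)$ be the smallest index with $U_j<u+z$. For $z\le0$, let $J(z)$ be the largest index with $U_j\le u+|z|$. Since
\[
\min_{j\le s}U_j-u=(\Delta_s)_+,\qquad \min_{j>s}U_j-u=(-\Delta_s)_+,
\]
in both cases $J(z)>s$ if and only if $z\le\Delta_s$. Keep $y$ fixed and let $\xi$ have distribution function $(1+e^{-z/\beta})^{-1}$. Then $\PP(J(\xi)>s)=F_s$, so $J(\xi)$ has law $(p_j)$. Finally, $U_{J(\xi)}\le u+|\xi|$ and
$\E|\xi|=2\int_0^\infty(1+e^{z/\beta})^{-1}dz=2\beta\log2$.
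\end{proof}

The next lemma follows the strategy of \cite{LB}, in which the variance of the mixture pays for the derivative of its weights. The new step is the entrywise comparison \eqref{eq:pair}.

\begin{lemma}[Risk estimate of the aggregate]\label{lem:sure}
Let $\beta=8$, or let $\beta=4$ if the ordered smoothers are orthogonal projections. For almost every $y$,
\[
\|\hat y_0-y\|^2+2\dv\hat y_0-n\le\sum_jp_jU_j .
\]
\end{lemma}

\begin{proof}
For $j\ne k$ we have $(I-A_j)^2\ne(I-A_k)^2$, so $U_j-U_k$ is a nonzero polynomial in $y$. We may thus assume that the $U_j$ are distinct. The indices
\[
l(s)=\argmin_{j\le s}U_j,\qquad r(s)=\argmin_{j>s}U_j
\]
are then constant in a neighborhood of $y$. Let $h_s=(A_{s+1}-A_s)y$. By \eqref{eq:diagonal},
\begin{equation}\label{eq:gram}
G_{st}:=h_s^Th_t=\sum_{i=1}^n(a_{s+1,i}-a_{si})(a_{t+1,i}-a_{ti})y_i^2
\end{equation}
is a sum of nonnegative terms. If $J$ has law $(p_j)$, then $A_Jy=A_1y+\sum_s\mathbf 1\{J>s\}h_s$. Computing the covariances of the indicators gives
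\[
V:=\sum_jp_j\|A_jy-\hat y_0\|^2=\sum_sF_s(1-F_s)G_{ss}+2\sum_{s<t}F_t(1-F_s)G_{st}.
\]
Now $\|\hat y_0-y\|^2=\sum_jp_j\|A_jy-y\|^2-V$, and by \eqref{eq:y0},
$\dv\hat y_0=\sum_jp_j\trace A_j+\sum_sh_s^T\nabla F_s$. It therefore suffices to prove that
\begin{equation}\label{eq:goal}
2\sum_sh_s^T\nabla F_s\le V .
\end{equation}

From $\nabla U_j=2(I-A_j)^2y$ we get $\nabla(U_t-U_{t+1})=2(2I-A_t-A_{t+1})h_t$. The factor $2-a_{ti}-a_{t+1,i}$ is at most $2$. For projections it equals $1$ whenever $a_{t+1,i}\ne a_{ti}$. Comparing term by term with \eqref{eq:gram}, we obtain in both cases
\[
2h_s^T\nabla(U_t-U_{t+1})\le\beta G_{st}.
\]
Since $\Delta_s=\sum_{t=l(s)}^{r(s)-1}(U_t-U_{t+1})$ and $\nabla F_s=\beta^{-1}F_s(1-F_s)\nabla\Delta_s$,
\begin{equation}\label{eq:divbound}
2\sum_sh_s^T\nabla F_s\le\sum_sF_s(1-F_s)\sum_{t=l(s)}^{r(s)-1}G_{st}.
\end{equation}
The coefficient of $G_{ss}$ on the right is the same as in $V$. Let $s<t$. Then $l(s)\le t<r(s)$ if and only if $r(s)=r(t)$, and $l(t)\le s<r(t)$ if and only if $l(s)=l(t)$. As $G_{st}=G_{ts}\ge0$, inequality \eqref{eq:goal} follows from \eqref{eq:divbound} once we show that
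\begin{equation}\label{eq:pair}
F_s(1-F_s)\mathbf 1\{r(s)=r(t)\}+F_t(1-F_t)\mathbf 1\{l(s)=l(t)\}\le2F_t(1-F_s).
\end{equation}
This is clear if both indicators vanish. Three cases remain.
\begin{itemize}
\item If $l(s)=l(t)$ and $r(s)=r(t)$, then $F_s=F_t$ and \eqref{eq:pair} is an equality.
\item If only $l(s)=l(t)$, then $r(s)\le t$, so $U_{l(s)}=U_{l(t)}\le U_{r(s)}$. Thus $F_s\le1/2$, and the right side of \eqref{eq:pair} is at least $F_t$.
\item If only $r(s)=r(t)$, then $l(t)>s$, so $U_{r(t)}=U_{r(s)}\le U_{l(t)}$. Thus $F_t\ge1/2$, and the right side of \eqref{eq:pair} is at least $1-F_s$.\qedhere
\end{itemize}
\end{proof}

We turn to $\hat y_1$. Fix a deterministic reference index, denoted by $*$, and define
\begin{gather*}
D_j=\|(A_j-A_*)y\|^2,\qquad Z_j=2\eps^T(A_j-A_*)y-2\trace(A_j-A_*),\\
W_j=\tfrac25(L_*-L_j)-\tfrac35Z_j,\\
\cZ_\gamma=\max_j(Z_j-\gamma D_j),\qquad \cW_\gamma=\max_j(W_j-\gamma D_j).
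\end{gather*}
Both maxima are nonnegative and nonincreasing in $\gamma$. Expanding the squares gives
\begin{equation}\label{eq:ULZ}
U_j-U_*=L_j-L_*-Z_j .
\end{equation}

\begin{lemma}[Comparison with two vertices]\label{lem:two}
For arbitrary square matrices $A_1,\dots,A_M$, every $y$ and every index $k$,
\begin{align}
\hat L_1&\le L_k+W_k-\tfrac3{40}D_k+\cZ_{1/10}\label{eq:twoL}\\
&=L_*+\tfrac35(U_k-U_*)-\tfrac3{40}D_k+\cZ_{1/10}.\label{eq:twoU}
\end{align}
\end{lemma}

\begin{proof}
Up to a term that does not depend on $\theta$, the objective in \eqref{eq:Q} equals
$H(\theta)=\frac12\|A_\theta y-\mu\|^2+\sum_j\theta_j(\frac12L_j-Z_j)$.
As $H$ is quadratic and $\hat\theta$ minimizes it on $\Lambda_M$, its value at the vertex $e_k$ satisfies $H(\hat\theta)\le H(e_k)-\frac12\|\hat y_1-A_ky\|^2$. Use the identity
\[
\sum_j\hat\theta_j\|A_jy-z\|^2=\|\hat y_1-z\|^2+\sum_j\hat\theta_j\|A_jy-\hat y_1\|^2
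\]
at $z=\mu$ and $z=A_ky$. This yields the basic inequality of \cite{Bellec,BY},
\[
\hat L_1\le L_k-Z_k+\sum_j\hat\theta_j\big(Z_j-\tfrac12\|(A_j-A_k)y\|^2\big).
\]
Add $3/5$ of this inequality to $2/5$ of the same inequality at the index $*$. With $u_j=(A_j-A_*)y$, the result is
\[
\hat L_1\le L_k+W_k+\sum_j\hat\theta_j\big(Z_j-\tfrac3{10}\|u_j-u_k\|^2-\tfrac15\|u_j\|^2\big).
\]
Now \eqref{eq:twoL} follows from
\[
\tfrac3{10}\|u_j-u_k\|^2+\tfrac15\|u_j\|^2=\tfrac1{10}D_j+\tfrac3{40}D_k+\tfrac25\|u_j-\tfrac34u_k\|^2,
\]
and \eqref{eq:twoU} follows from \eqref{eq:ULZ}.
\end{proof}

The term $-\frac3{40}D_k$ is what allows $k$ to depend on the data. Bounds for maxima such as $\cZ_\gamma$, with unspecified constants, belong to the theory of ordered processes \cite{Kneip,Golubev,CGK}. To get explicit tails we use the following instance of the maximal inequality for demimartingales of Newman and Wright \cite{NW}, for which we give a direct proof.

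\begin{lemma}[Monotone tilting]\label{lem:tilt}
Let $\zeta\in\R^n$ have independent coordinates. Let $0=v_0\le v_1\le\dots\le v_m$ coordinatewise, and assume that $\psi(v_t):=\log\E e^{v_t^T\zeta}$ is finite for each $t$. Then for $x>0$,
\[
\PP\big(\max_t\,[v_t^T\zeta-\psi(v_t)]>x\big)\le e^{-x}.
\]
The same holds if $0=v_0\ge v_1\ge\dots\ge v_m$.
\end{lemma}

\begin{proof}
Let $P_t$ have density $\exp(v_t^Tz-\psi(v_t))$ with respect to the law $P_0$ of $\zeta$. These are product measures. Each marginal of $P_t$ has a nondecreasing density with respect to the corresponding marginal of $P_{t-1}$, so $P_t$ stochastically dominates $P_{t-1}$. The sets
\[
\Omega_t=\{z:\max_{s\le t}\,[v_s^Tz-\psi(v_s)]>x\}
\]
are nested and upward closed, and $\Omega_0=\emptyset$. Hence
\[
e^xP_0(\Omega_t\setminus\Omega_{t-1})\le P_t(\Omega_t)-P_t(\Omega_{t-1})\le P_t(\Omega_t)-P_{t-1}(\Omega_{t-1}).
\]
Summing over $t$ gives $e^xP_0(\Omega_m)\le1$. For the last claim, replace $\zeta$ by $-\zeta$.
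\end{proof}

\begin{lemma}[The two maxima]\label{lem:tails}
Let the $A_j$ be ordered linear smoothers, and let the index $*$ minimize $R_j$. For $0<\gamma\le1/10$ and $x>0$,
\[
\PP\big(\cZ_\gamma>(6/\gamma+17)x\big)\le4e^{-x},\qquad
\PP\big(\cW_\gamma>(6/\gamma+4)x\big)\le4e^{-x}.
\]
\end{lemma}

\begin{proof}
Let $d_{ji}=a_{ji}-a_{*i}$. In coordinates,
\begin{align*}
Z_j&=\textstyle\sum_i2d_{ji}\big[(\eps_i^2-1)+\mu_i\eps_i\big],\\
D_j&=\textstyle\sum_id_{ji}^2\big[(\eps_i^2-1)+2\mu_i\eps_i+1+\mu_i^2\big],\\
L_j-R_j&=\textstyle\sum_i\big[a_{ji}^2(\eps_i^2-1)+2(a_{ji}^2-a_{ji})\mu_i\eps_i\big].
\end{align*}
Since $R_*\le R_j$, each of $Z_j-\gamma D_j$ and $W_j-\gamma D_j$ is bounded above by an expression
\begin{equation}\label{eq:split}
\sum_i\big[\varphi_{ji}(\eps_i^2-1)-\gamma d_{ji}^2\big]+\sum_i\big[\chi_{ji}\mu_i\eps_i-\gamma d_{ji}^2\mu_i^2\big].
\end{equation}
To describe the coefficients, abbreviate $a=a_{*i}$, $b=a_{ji}$ and $d=b-a$.

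For $Z_j-\gamma D_j$ they are $\varphi=2d-\gamma d^2$ and $\chi=2d-2\gamma d^2$. Both are nondecreasing in $b\in[0,1]$, and both are at most $\ell|d|$ in absolute value, with $\ell=2+2\gamma$.

For $W_j-\gamma D_j$ they are given by
\[
-\varphi=\tfrac25(b^2-a^2)+\tfrac65d+\gamma d^2,\qquad
-\chi=\tfrac45(b^2-a^2)+\tfrac25d+2\gamma d^2 .
\]
The derivatives of these expressions in $b$ are $\frac45b+\frac65+2\gamma d$ and $\frac85b+\frac25+4\gamma d$. They are nonnegative because $\gamma\le1/10$ and $d\ge-1$. So $\varphi$ and $\chi$ are nonincreasing in $b$. The inequality $a+b\le2-|d|$ shows that both are at most $\ell|d|$ in absolute value, with $\ell=2$.

In either case, put $\kappa_1=\ell^2/\gamma+2\ell$ and $\kappa_2=\ell^2/(2\gamma)$. For $|v|<1/2$ we have $\log\E e^{v(\eps_i^2-1)}\le v^2/(1-2|v|)$. Therefore
\[
\log\E e^{\varphi(\eps_i^2-1)/\kappa_1}\le\frac{\ell^2d^2}{\kappa_1(\kappa_1-2\ell)}=\frac{\gamma d^2}{\kappa_1},\qquad
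\log\E e^{\chi\mu_i\eps_i/\kappa_2}\le\frac{\gamma d^2\mu_i^2}{\kappa_2}.
\]
The coefficient vectors vanish at $j=*$ and are coordinatewise monotone in $j$. Apply Lemma~\ref{lem:tilt} on each side of $*$, first with $\zeta_i=\eps_i^2-1$ and the vectors $(\varphi_{ji}/\kappa_1)_i$, then with $\zeta_i=\mu_i\eps_i$ and the vectors $(\chi_{ji}/\kappa_2)_i$. With probability at least $1-4e^{-x}$, \eqref{eq:split} is at most $(\kappa_1+\kappa_2)x$ for all $j$. The sum $\kappa_1+\kappa_2$ equals $6/\gamma+16+10\gamma$ in the first case and $6/\gamma+4$ in the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:endpoints}]
(i) Lemmas~\ref{lem:tolerance} and~\ref{lem:sure} give \eqref{eq:pointwise} and its version for projections. The map $y\mapsto\hat y_0$ is locally Lipschitz, and the map and its derivatives grow at most polynomially. By Stein's formula \cite{Stein}, the left side of \eqref{eq:pointwise} has mean $\E\hat L_0$.

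(ii) Let $*$ minimize $R_j$, and let $k$ minimize $L_j$. By \eqref{eq:twoL},
$\hat L_1-L_k\le\cW_{3/40}+\cZ_{1/10}$.
By Lemma~\ref{lem:tails}, this is at most $(84+77)x$ with probability at least $1-8e^{-x}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $*$ minimize $R_j$ and set $c_0=16\log2$. By convexity,
\begin{equation}\label{eq:convex}
\hat L_\eta\le(1-\eta)\hat L_0+\eta\hat L_1 .
\end{equation}
First let $k$ minimize $U_j$. By \eqref{eq:ULZ}, $\frac25(U_*-U_k)=W_k+Z_k$, so \eqref{eq:twoU} gives
\[
\hat L_1-L_*+U_*-U_k\le W_k+Z_k-\tfrac3{40}D_k+\cZ_{1/10}\le\cW_{3/80}+\cZ_{3/80}+\cZ_{1/10}.
\]
By Lemma~\ref{lem:tails}, the right side has mean at most an absolute constant $C_1$. Since $\E L_*=\E U_*$, we get $\E\hat L_1\le\E\min_jU_j+C_1$. Together with \eqref{eq:convex} and Theorem~\ref{thm:endpoints}(i), this proves \eqref{eq:main-mean}.

Now let $k$ minimize $L_j$, and put $\gamma=\eta/120$ and $\bar D=\sum_jp_jD_j$. We claim that
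\begin{align*}
\hat L_0&\le L_*+c_0+\cZ_\gamma+\gamma\bar D,\\
\hat L_1&\le L_*+c_0+\cZ_\gamma-\tfrac3{40}\bar D,\\
\hat L_1&\le L_k+\cZ_\gamma+\cW_\gamma-\tfrac1{15}D_k,\\
L_*&\le L_k+\tfrac32\cZ_\gamma+\tfrac52\cW_\gamma+4\gamma D_k .
\end{align*}
The first line follows from $\hat L_0\le\sum_jp_jL_j$, \eqref{eq:ULZ} and Lemma~\ref{lem:tolerance}. For the second, average \eqref{eq:twoU} over its free index with weights $(p_j)$, and use Lemma~\ref{lem:tolerance} again. The third follows from \eqref{eq:twoL}, because $\frac3{40}-\gamma\ge\frac1{15}$. The fourth follows from $L_*-L_k=\frac32Z_k+\frac52W_k$.

Add the four lines with weights $1-\eta$, $\eta/2$, $\eta/2$ and $1-\eta/2$. The terms in $L_*$ cancel. The coefficient of $\bar D$ is at most $\gamma-3\eta/80<0$, and that of $D_k$ is at most $4\gamma-\eta/30=0$. By \eqref{eq:convex},
\[
\hat L_\eta\le L_k+c_0+\tfrac52(\cZ_\gamma+\cW_\gamma).
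\]
By Lemma~\ref{lem:tails}, $\cZ_\gamma+\cW_\gamma\le(1440/\eta+21)x$ with probability at least $1-8e^{-x}$. This proves \eqref{eq:main-tail}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We bound Bayes risks in a problem that converges to the classical change-point limit experiment \cite{IH}. We use three facts about a standard Brownian motion $B$.
\begin{enumerate}
\item[(a)] $\sup_{u\ge0}(B_u-u/2)$ is exponential with rate $1$.
\item[(b)] If $\tau$ is an independent exponential time with rate $r$, then $\sup_{u\le\tau}B_u$ and $\sup_{u\le\tau}B_u-B_\tau$ are independent and exponential with rate $\sqrt{2r}$. This is the Wiener--Hopf factorization \cite[Chapter~VI]{Bertoin}.
\item[(c)] $\int_0^\infty e^{B_u-u/2}du$ has the law of $2/E$, where $E$ is exponential with rate $1$ \cite{Dufresne}.
\end{enumerate}

\emph{The family.} Let $a\in(0,1/2)$, $\delta=a^2/2$ and $n=\lceil a^{-3}\rceil$. We will let $a\to0$, so that $n\delta\to\infty$. For $j=0,\dots,n$, let $A_j$ be $a$ times the projection onto the first $j$ coordinates. These are ordered linear smoothers.

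For a diagonal matrix $A$ with entries in $[0,1)$, let $\Pi_A$ be the prior $\mu\sim N(0,A(I-A)^{-1})$. Under this prior $\E[\mu\mid y]=Ay$ and $y\sim N(0,(I-A)^{-1})$. The density of $y$ with respect to $N(0,I)$ is
\[
g_A(y)=\det(I-A)^{1/2}\exp(y^TAy/2).
\]
Write $g_j=g_{A_j}$. In the rest of the proof, expectations include the prior.

\emph{Proof of \eqref{eq:lowerU}.} Let $\rho=(1-a)^{1/4}(1-a/2)^{-1/2}$. Draw $(S,T)\in\{0,\dots,n\}^2$ with probabilities proportional to $\rho^{|s-t|}$. Set $\bar A=(A_S+A_T)/2$ and draw $\mu$ from $\Pi_{\bar A}$. The value of $\rho$ is chosen so that
\[
\rho^{|s-t|}g_{(A_s+A_t)/2}=\sqrt{g_sg_t}.
\]
Hence $S$ and $T$ are independent and identically distributed given $y$. Let $v=\E\|A_Sy-\E[A_Sy\mid y]\|^2$. Since $\E[\mu\mid y,S,T]=\bar Ay$, the Bayes risk equals
\[
\E\|\mu-\bar Ay\|^2+\E\|\bar Ay-\E[\bar Ay\mid y]\|^2=\E\|\mu-\bar Ay\|^2+v/2 .
\]
For the same reason,
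\[
\E L_S=\E\|\mu-\bar Ay\|^2+\tfrac14\E\|A_Sy-A_Ty\|^2=\E\|\mu-\bar Ay\|^2+v/2 .
\]
So the Bayes risk is $\E L_S$. This equals $\E U_S$, because $\eps$ is independent of $(S,\mu)$. The supremum in \eqref{eq:lowerU} is therefore at least $\E[U_S-\min_jU_j]$.

Let $S'=\min(S,T)$ and $T'=\max(S,T)$. Given $(S,T)$, the increments
\[
\tfrac14(U_{i-1}-U_i)=\tfrac14\big[(2a-a^2)y_i^2-2a\big]
\]
are affine functions of independent $\chi^2_1$ variables, with variances $\delta(1+O(a))$. Their means are $\frac\delta2(1+O(a))$ for $i\le S'$, exactly $0$ for $S'<i\le T'$, and $-\frac\delta2$ for $i>T'$. In particular $\E U_S=\E U_{S'}$.

For $k\ge1$, $\PP(T'-S'=k)$ is proportional to $(n+1-k)\rho^k$, and given this event $S'$ is uniform on $\{0,\dots,n-k\}$. Also $\log\rho=-\frac\delta8(1+O(a))$. Thus $\delta(T'-S')$ converges in law to an exponential variable $\tau$ with rate $1/8$, while $\delta S'$ and $\delta(n-T')$ tend to infinity in probability. By Donsker's theorem, the process $u\mapsto\frac14(U_{S'}-U_{S'+\lfloor u/\delta\rfloor})$ converges in law on compact intervals to
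\[
\Gamma(u)=B_u-\tfrac12(-u)_+-\tfrac12(u-\tau)_+,
\]
where $B$ is a two-sided standard Brownian motion independent of $\tau$. Apply Fatou's lemma to the supremum over $[-b,b]$, which is nonnegative, and then let $b\to\infty$. This gives
\[
\liminf_{a\to0}\E[U_{S'}-\min_jU_j]\ge4\,\E\sup_{u\in\R}\Gamma(u).
\]

Split the line at $0$ and $\tau$. By (a) and (b),
\begin{align*}
\sup\Gamma&=\max\{E_1,\;N_1,\;N_1-N_2+E_2\}\\
&=N_1+\max\{(E_1-N_1)_+,(E_2-N_2)_+\},
\end{align*}
where $E_1,E_2,N_1,N_2$ are independent exponential variables with rates $1,1,\frac12,\frac12$. For $z\ge0$ we have $\PP(E_1-N_1>z)=e^{-z}/3$. Therefore
\[
\E\sup\Gamma=2+\int_0^\infty\Big(\frac23e^{-z}-\frac19e^{-2z}\Big)dz=\frac{47}{18},
\]
and \eqref{eq:lowerU} holds for all small enough $a$.

\emph{Proof of \eqref{eq:lowerR}.} Now draw $J$ uniformly from $\{0,\dots,n\}$ and draw $\mu$ from $\Pi_{A_J}$. Since $R^*\le R_J$ and $\E[\mu\mid y,J]=A_Jy$, the supremum in \eqref{eq:lowerR} is at least
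\[
\E\|\mu-\E[\mu\mid y]\|^2-\E L_J=\E\|A_Jy-\E[A_Jy\mid y]\|^2=a^2\sum_{i=1}^n\E[y_i^2\pi_i(1-\pi_i)],
\]
where $\pi_i=\PP(J\ge i\mid y)=\sum_{j\ge i}g_j/\sum_jg_j$. Define
\[
I_i^+=\delta\sum_{j\ge i}\frac{g_j}{g_{i-1}},\qquad I_i^-=\delta\sum_{j<i}\frac{g_j}{g_{i-1}}.
\]
The density of $y$ with respect to $N(0,I)$ is $(n+1)^{-1}\sum_jg_j$, and $a^2=2\delta$. A change of measure therefore turns the lower bound into
\begin{equation}\label{eq:harmonic}
\frac2{n+1}\sum_{i=1}^n\E\bigg[\frac{y_i^2}{1/I_i^++1/I_i^-}\,\bigg|\,J=i-1\bigg].
\end{equation}
Given $J=i-1$, the increments $\log(g_j/g_{j-1})=\frac12[ay_j^2+\log(1-a)]$ are independent with variances $\delta(1+O(a))$. Their means are $\frac\delta2(1+O(a))$ for $j<i$ and $-\frac\delta2(1+O(a))$ for $j\ge i$.

Fix $b>0$. In each of $I_i^\pm$, keep only the $\lfloor b/\delta\rfloor$ terms nearest to $i$, and discard the indices $i$ for which fewer terms are available. This can only decrease \eqref{eq:harmonic}. The discarded indices form a vanishing fraction, and all remaining summands are equal. By Donsker's theorem, the two truncated sums converge jointly in law to independent copies of $\int_0^be^{B_u-u/2}du$. They are asymptotically independent of $y_i\sim N(0,1)$, which enters only through one increment that tends to zero. Apply Fatou's lemma, let $b\to\infty$, and use (c). The lower limit of \eqref{eq:harmonic} as $a\to0$ is at least
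\[
2\,\E\frac{2}{E_1+E_2}=4 .
\]
Hence \eqref{eq:lowerR} also holds for all small enough $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
We use Lemma~5.6 of \cite{BY}. It states that for a family $\cF$ of ordered linear smoothers, a fixed symmetric matrix $\bar A$ of operator norm at most one and $x\ge1$,
\begin{equation}\label{eq:slicing}
\max_{A\in\cF}\Big(2\eps^T(A-\bar A)y-2\trace(A-\bar A)-\tfrac12\|(A-\bar A)y\|^2\Big)\le Cx
\end{equation}
with probability at least $1-Ce^{-x}$.

For each $m$, take as reference index $*$ a minimizer of the risk within $\cF_m$. With this reference, let $\cZ^{(m)}$ be $\cZ_{1/10}$, the maximum being over all $M$ indices. Let $\cW^{(m)}$ be $\cW_{3/40}$ with the maximum restricted to $\cF_m$. A minimizer of the loss belongs to some $\cF_m$, so \eqref{eq:twoL} gives
\[
\hat L_1-\min_jL_j\le\max_{m\le q}\big(\cW^{(m)}+\cZ^{(m)}\big).
\]
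By Lemma~\ref{lem:tails}, $\PP(\cW^{(m)}>84x)\le4e^{-x}$. For each $m'$, apply \eqref{eq:slicing} to the ordered family $\frac15\cF_{m'}$ and to $\bar A=\frac15A_*$. The expression being maximized is then $\frac15(Z_j-\frac1{10}D_j)$. A union bound over $m'$ gives $\PP(\cZ^{(m)}>5Cx)\le Cqe^{-x}$. A further union bound over $m$, with $x+2\log q$ in place of $x$, proves the deviation inequality. The bound in expectation follows by integrating it.
\end{proof}

\end{document}
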